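# Exact Barriers to Neural Network Certification via Low-Rank Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank relaxations of Chiu and Zhang assign to a ReLU network and an $\ell_2$ attack a chain of bounds $\phi_1\ge\phi_2\ge\cdots$, which runs from the true robustness margin down to the value of a semidefinite program (SDP). We ask how much of this chain is determined by the function that the network computes. From rank two onward, the chain lies at or below the *Wasserstein margin*, the worst expected margin under random perturbations of bounded mean square. For a single nondegenerate attack problem, this is the only barrier: every nonincreasing, eventually constant sequence below it occurs for some network computing the function. When one network must serve all inputs, radii and class pairs, the number of classes matters. With two classes, the Wasserstein margin can be certified to any accuracy. With three or more, a second barrier appears. It costs a worst-case factor of exactly $\sqrt2$ in the radius, and no increase in depth or width removes it.

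## 1. Introduction

A robustness verifier is asked about a function, but what it reads is a network. Two networks that agree on every valid input are equally robust, yet a relaxation may certify one and fail on the other. When a certificate is loose, it is therefore unclear whether the fault lies with the function or with the way it was written.

The question is especially natural for the verifier of Chiu and Zhang (2023). They restrict the SDP relaxation of Raghunathan et al. (2018) to matrices of rank at most $r$, and obtain a chain
$$\phi_1\ge\phi_2\ge\cdots\ge\phi_\infty .$$
Here $\phi_1$ is the true margin and $\phi_\infty$ is the SDP value. Their algorithm increases $r$ until a dual certificate appears. Without preactivation bounds, the certificates are nearly exact on their shallow adversarially trained model, but loose on models with six or nine hidden layers.

Only $\phi_1$ is visibly a property of the function. Which of the subsequent drops are forced by the function, and which would disappear if the network were rewritten?

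**Contributions.** We answer this question for a single attack problem, and for all attack problems at once.

The first drop is forced. For every network, $\phi_2$ is at most the Wasserstein margin $\psi$, which depends only on the function (Proposition 3.1). For a single nondegenerate attack problem, nothing else is forced. Every eventually constant sequence $\psi\ge t_2\ge t_3\ge\cdots$ is attained exactly by some network computing the function (Theorem 3.2).

Our main result concerns one network that must serve all centers, radii and class pairs (Theorem 4.2). Every two-class function has a network on which the SDP reaches $\psi$ to any prescribed accuracy. With any number of classes, there is a network on which the SDP at radius $\rho$ reaches the Wasserstein margin at radius $\sqrt2\rho$. Already with three classes and a scalar input, the constant $\sqrt2$ cannot be improved.

Finally, although depth is usually blamed for looseness, reaching $\psi$ to accuracy $\epsilon$ can require depth of order $\log(1/\epsilon)$, whatever the width (Proposition 4.5).

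**Related work.** The rank restriction follows Burer and Monteiro (2003) and Boumal et al. (2016). Zhang (2020) and Azuma et al. (2025) study when the SDP is exact for a *given* network, and the convex relaxation barrier of Salman et al. (2019) also concerns given networks. We optimize over all networks that compute a function.

The closest work takes this viewpoint for polyhedral relaxations. Baader et al. (2024) show that the triangle relaxation is not exact on any network computing the maximum of two numbers. Mao et al. (2026) show that rewriting the network can make multi-neuron relaxations exact. The former obstruction disappears once a small error is allowed, by the interval approximation theorem of Baader et al. (2020). Our barriers survive small errors, and we determine their size.

Goujon (2026) proves universality for certifiably 1-Lipschitz ReLU networks in the Euclidean norm. A Lipschitz certificate never exceeds $\psi$ and can be far smaller, so such results do not determine what the SDP can achieve.

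We borrow several ideas. Feasibility of mixtures in moment relaxations is standard, and the dual formula for $\psi$ is familiar from distributionally robust training (Sinha et al., 2018). Anderson et al. (2023) also lift attack problems to probability measures. Our squaring network adapts the folding constructions of Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Our main construction unrolls an iterative method, as in Gregor and LeCun (2010), and uses the regret estimate of Zinkevich (2003). The form of Theorem 3.2 is inspired by the GMRES theorem of Greenbaum et al. (1996).

## 2. Background

**Notations.** We write $a_+=\max\{0,a\}$ and use $x[i]$ for indexing. The vector $e_i$ is the $i$-th canonical basis vector, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

Fix a compact box $\Omega\subset\mathbb R^p$ of valid inputs, such as $[0,1]^p$. A *network* is a recursion
$$x_1=x,\qquad x_{k+1}=(W_kx_k+b_k)_+,\qquad y=W_\ell x_\ell+b_\ell\in\mathbb R^q,$$
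without skip connections. We collect its $n$ neurons in $\xi=(x_1,\dots,x_\ell)$. The network *represents* $f$ if $y=f(x)$ on $\Omega$, and a *classifier* is a function that has a representation.

An attack problem consists of a center $\hat x\in\Omega$, a radius $\rho>0$ and two classes $\hat c\ne c$. Its margin function is $m=\langle w,f\rangle$, where $w=e_{\hat c}-e_c$.

A *state of rank $r$* assigns to each neuron $h$ a vector $\mathbf h=(\bar h,\tilde h)\in\mathbb R\times\mathbb R^{r-1}$. We assign $(1,0)$ to the constant $1$, and extend linearly to affine functions of $\xi$. We require $\bar x\in\Omega$ and, for each hidden neuron $h$ with preactivation $a$,
$$\bar h\ge0,\qquad \bar h\ge\bar a,\qquad\langle\mathbf h,\mathbf h-\mathbf a\rangle=0. \tag{1}$$
We call $\bar h$ the *mean* of $h$. Setting $\mathsf E[ab]=\langle\mathbf a,\mathbf b\rangle$ for affine $a,b$ defines a linear functional on quadratic polynomials in $\xi$. It is nonnegative on nonnegative quadratics, since these are sums of squares. The rank-$r$ relaxation is
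$$\phi_r(\hat x,\rho)=\min\ \langle w,\bar y\rangle\quad\text{over states of rank $r$ with }\ \mathsf E\|x-\hat x\|^2\le\rho^2. \tag{BM-$r$}$$
States that satisfy the last constraint are called *feasible*.

This is the verifier `BM` of Chiu and Zhang, with their valid input constraint and without their inactive trace bound. The vectors $\mathbf h$ are the rows of their matrix $[u,V]$. The value $\phi_1$ is the minimum of $m$ over valid inputs in the ball. For $r\ge n+1$, the value $\phi_r$ is the SDP value $\phi_\infty$. Every bound computed from their dual multipliers, at any rank, is at most $\phi_\infty$.

## 3. A single attack problem

Suppose that the attacker may choose a random input $X\in\Omega$, and need only respect the radius in mean square. This gives the *Wasserstein margin*
$$\psi(\hat x,\rho)=\min\{\mathbb E\,m(X):\ \mathbb E\|X-\hat x\|^2\le\rho^2\}. \tag{2}$$
Rank two is already enough to simulate this attacker.

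**Proposition 3.1 (Wasserstein barrier).** *Every representation of $f$ satisfies $\phi_2\le\psi\le\phi_1$. Moreover,*
$$\psi(\hat x,\rho)=\max_{\mu\ge0}\{\theta_w(\hat x,\mu)-\mu\rho^2\},\qquad\theta_w(\hat x,\mu)=\min_{x\in\Omega}\{m(x)+\mu\|x-\hat x\|^2\}. \tag{3}$$

If $m$ is $L$-Lipschitz, then $\psi\ge m(\hat x)-L\rho$. On the other hand, any valid input $x'$ at distance $D>\rho$ forces
$$\psi\le m(\hat x)-(m(\hat x)-m(x'))\rho^2/D^2.$$
Thus a very negative margin far outside the ball can prevent certification inside it.

The next result says that the function imposes no further restriction. Its hypothesis holds, for example, whenever the model is robust on the ball and some valid input has a negative margin.

**Theorem 3.2 (Every chain occurs).** *Fix a classifier $(m,0)$, the classes $\hat c=1$ and $c=2$, a center and a radius. Suppose that $\phi_1>\min_\Omega m$. A real sequence $(t_r)_{r\ge2}$ equals $(\phi_r)_{r\ge2}$ for some representation if and only if it is eventually constant and*
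$$\psi\ge t_2\ge t_3\ge\cdots.$$

Taking $t_r=\psi$ gives a network on which rank two solves the SDP and attains the barrier exactly. Taking $t_2=\cdots=t_k\gg t_{k+1}$ gives a rank-two point that stays globally optimal up to rank $k$, while being arbitrarily far from the SDP value. Hence some qualification is indispensable in the escape theorem of Chiu and Zhang, which improves a suboptimal point by adding one column.

## 4. All attack problems at once

The network in Theorem 3.2 is tailored to one attack problem. We now ask for a single network that is good for all of them.

**Definition 4.1 (Tight representation).** A representation of $f$ is *$(\kappa,\epsilon)$-tight* if
$$\phi_\infty(\hat x,\rho)\ \ge\ \psi(\hat x,\kappa\rho)-\epsilon(1+\rho^2) \tag{4}$$
for all $\hat x\in\Omega$, all $\rho>0$ and all $\hat c\ne c$.

By Proposition 3.1, a $(1,\epsilon)$-tight representation has all of $\phi_2,\dots,\phi_\infty$ within $\epsilon(1+\rho^2)$ of $\psi$.

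**Theorem 4.2 (Sharp semidefinite barrier).**

1. *Every two-class classifier has a $(1,\epsilon)$-tight representation for every $\epsilon>0$.*
2. *Every classifier has a $(\sqrt2,\epsilon)$-tight representation for every $\epsilon>0$.*
3. *Let $q\ge3$ and $1\le\kappa<\sqrt2$. There exist $\epsilon>0$ and a $q$-class classifier that has no $(\kappa,\epsilon)$-tight representation of any depth or width. This classifier has a scalar input and can be represented with one hidden layer.*

Part 3 uses only two centers, and only pairs in which $\hat c$ is a top-scoring class at the center, possibly tied. Allowing the network to merely approximate $f$ does not help, because Appendix C.3 turns any network satisfying (4) into a $(\kappa,4\epsilon)$-tight representation.

Parts 1 and 2 come from one construction. By (3), tightness amounts to a family of inequalities $\langle w,\bar y\rangle+\mathsf EP(x)\ge0$, where
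$$P(x)=\lambda\|x\|^2-2\langle b,x\rangle+\gamma.$$
On such polynomials, define the quadratic form $\Delta(P)=\lambda\gamma-\|b\|^2$. The following lemma gives a condition under which finitely many of these inequalities can be built into the same network.

**Lemma 4.3 (Realization).** *Let $w_1,\dots,w_J\in\mathbb R^q$, and let $P_1,\dots,P_J$ be as above with $\lambda_j>0$. Suppose that a symmetric matrix $N$ with nonnegative entries satisfies*
$$t^TNt=\Delta\Big(\sum_jt_jP_j\Big)\quad\text{whenever}\quad\sum_jt_jw_j=0. \tag{5}$$
*Then for every $\epsilon>0$ there is a network whose states, of every rank, satisfy*
$$\langle w_j,\bar y\rangle+\mathsf EP_j(x)\ge-\epsilon(1+\mathsf E\|x\|^2)\qquad\text{for all }j.$$

The network runs projected gradient descent on a convex quadratic program. The convergence proof of that method uses only the relations (1), so it remains valid inside the relaxation.

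For part 3, we treat the neurons as independent real variables. For the $i$-th hidden neuron, write $h_i^+=h_i$ and $h_i^-=h_i-a_i$. A *decomposition* of a quadratic polynomial $F(\xi)$ is an identity
$$F=S+\sum_i\big(\alpha_ih_i^++\beta_ih_i^--z_ih_i^+h_i^-\big),\qquad z_i>0. \tag{6}$$
We call it a *certificate* if $\alpha,\beta\ge0$ and $S$ is a nonnegative quadratic plus a nonnegative combination of the affine functions that define $\Omega$. The coefficients $\alpha,\beta,z$ correspond to the dual multipliers of (1). They obey a bound that does not involve the size of the network.

**Lemma 4.4 (Multiplier bound).** *Suppose that $F$ depends only on the input $x$ and has a decomposition (6), with $\alpha,\beta$ of arbitrary signs. If $S(\xi)\ge0$ whenever $x=x_0$, then*
$$\sum_i\alpha_i\beta_i/z_i\le F(x_0).$$

We apply this bound to three combinations of seven certificates, chosen so that the outputs cancel. In the last combination, one certificate is reflected through an exact trajectory of the network. The three resulting inequalities are incompatible when $\kappa<\sqrt2$.

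Every classifier has a representation with two hidden layers (Brunck et al., 2026), whereas the networks of Lemma 4.3 are deep. For tightness, unbounded depth cannot be avoided.

**Proposition 4.5 (Tightness requires depth).** *Let $\Omega=[0,1]$, and let $(m,0)$ be a classifier with $|m(x)+x^2|\le\epsilon$ on $\Omega$. If a representation with $L$ hidden layers, of any width, is $(1,\epsilon)$-tight, then $\epsilon\ge\frac1{48}(4\cdot69^L)^{-8}$.*

## 5. Conclusion

Two losses in the low-rank relaxations survive every rewriting of the network. The first is the passage from deterministic to mean-square attacks, which occurs at rank two. The second is a worst-case factor of $\sqrt2$ in the radius, which occurs when one network must serve three or more classes.

Our constructions are existence results. They use global information about $f$, and the networks may be very large. The barriers concern the margins of given logits under the $\ell_2$ relaxation without preactivation bounds, and do not apply to `BM-Full`. The second barrier holds for $\phi_\infty$, and hence for dual certificates at every rank. We do not know the smallest $r$ at which it appears in $\phi_r$.

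## Appendix A. Building blocks

**Single neuron.** The equality in (1) implies
$$\|2\mathbf h-\mathbf a\|=\|\mathbf a\|,\qquad\|\mathbf h\|\le\|\mathbf a\|, \tag{7}$$
and is equivalent to
$$\bar h(\bar h-\bar a)=\langle\tilde h,\tilde a-\tilde h\rangle. \tag{8}$$
By (7), each affine function $a$ of the neurons of a fixed network satisfies $\|\mathbf a\|^2\le C(1+\mathsf E\|x\|^2)$, with $C$ independent of the state and its rank. By (8), we may always choose $\bar h=\bar a_+$ together with either $\tilde h=0$ or $\tilde h=\tilde a$. We call these the *neutral* choices.

**Relays.** To pass a value through a layer, we use $\operatorname{rel}(a)=(a+M)_+-M$ with $M$ large. This equals $a$ when $a\ge-M$. For $b=\operatorname{rel}(a)$, condition (1) gives $\bar b\ge\bar a$ and $\langle\mathbf b,\mathbf b-\mathbf a\rangle+M(\bar b-\bar a)=0$. Hence
$$\|\mathbf b\|^2+2M(\bar b-\bar a)\le\|\mathbf a\|^2. \tag{9}$$
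Along a chain of relays of any length, the norm therefore does not increase, and the mean increases by at most $\|\mathbf a\|^2/(2M)$ in total.

To average values $a^0,\dots,a^{T-1}$ from consecutive layers, set $o^0=0$ and $o^{k+1}=\operatorname{rel}(o^k+a^k/T)$. We call the final value $o$ their *relayed average*. Write $\operatorname{avg}$ for the ordinary average over $0\le k<T$. By (9), the input of each relay has norm at most $\max_k\|\mathbf a^k\|$, so
$$|\bar o-\operatorname{avg}\bar a^k|\le\frac{T}{2M}\max_k\|\mathbf a^k\|^2. \tag{10}$$

**Lemma A.1 (Maximum).** *Fix a network, a center and a radius. Let $a_1,\dots,a_J$ be affine functions of its neurons, possibly from different layers. One can add neurons to obtain an output $y$ that equals $\max_ja_j$ on $\Omega$. Every state satisfies $\bar y\ge\max_j\bar a_j$, and every feasible state of the original network extends, at the same rank, to one with equality.*

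*Proof.* Split each $a_j$ into its contributions from the individual layers, and pass the partial sums forward through relays. Then combine the results two at a time by $(a-b)_++\operatorname{rel}(b)$, relaying the others. Relays do not decrease means, and this combination has mean at least $(\bar a-\bar b)_++\bar b=\max\{\bar a,\bar b\}$. This proves the inequality. The exact values on $\Omega$ and the means in feasible states are bounded. For large $M$, the output is therefore exact on $\Omega$, and neutral choices at the new neurons give equality. ∎

**Lemma A.2 (Clipping).** *For $\epsilon,\epsilon'>0$, there is a subnetwork with scalar input $d$ and output $o$ such that $o=d$ whenever $|d|\le\epsilon$, and every state satisfies $|\bar o|\le\epsilon+\epsilon'(1+\|\mathbf d\|^2)$.*

*Proof.* Start from $d^0=d$ and $g^0_\pm=0$, and set
$$u^k=d^k-g^k_++g^k_-,\qquad d^{k+1}=\operatorname{rel}(d^k),\qquad g_\pm^{k+1}=\max\{0,\ g^k_\pm+\tfrac12(\pm u^k-\epsilon)\}.$$
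Let $o$ be the relayed average of the $u^k$. If $|d|\le\epsilon\le M$, then all $g_\pm^k$ vanish and $o=d$.

In a state, let $G_k=\|\mathbf g_+^k\|^2+\|\mathbf g_-^k\|^2$. By (7) and $\bar g^k_\pm\ge0$,
$$G_{k+1}-G_k\le\langle\mathbf d^k-\mathbf u^k,\mathbf u^k\rangle+\tfrac12(\|\mathbf u^k\|^2+\epsilon^2)\le\tfrac12(\|\mathbf d\|^2+\epsilon^2).$$
By (1), we have $\bar g^T_\pm\ge\frac12\sum_{k<T}(\pm\bar u^k-\epsilon)$. Hence
$$|\operatorname{avg}\bar u^k|\le\epsilon+2\sqrt{G_T}/T\le\epsilon+\sqrt{2(\|\mathbf d\|^2+\epsilon^2)/T}.$$
Choose $T$ large, and then choose $M$ large in (10). ∎

## Appendix B. Proofs for a single attack problem

### B.1 Proof of Proposition 3.1

Let $\mathcal S$ be the convex hull of the compact planar set $\{(\|x-\hat x\|^2,m(x)):x\in\Omega\}$. Then $\psi$ minimizes the second coordinate over the points of $\mathcal S$ whose first coordinate is at most $\rho^2$. The point $(0,m(\hat x))$ is strictly feasible, so Lagrangian duality gives (3), with the maximum attained. Point masses give $\psi\le\phi_1$.

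A minimizer lies on a supporting line of $\mathcal S$, so it is a convex combination of two generating points, with weights $\omega$ and $1-\omega$. Let $\xi'$ and $\xi''$ be the exact trajectories of the corresponding inputs, and set
$$\bar\xi=\omega\xi'+(1-\omega)\xi'',\qquad\tilde\xi=\sqrt{\omega(1-\omega)}\,(\xi'-\xi''). \tag{11}$$
Then $\mathsf EF=\omega F(\xi')+(1-\omega)F(\xi'')$ for every quadratic $F$. This is a feasible state of rank two with objective $\psi$. ∎

### B.2 Proof of Theorem 3.2

Necessity follows from Proposition 3.1 and Section 2. For sufficiency, translate so that $\hat x=0$, and let $\mu$ attain the maximum in (3).

We have $\mu>0$. Otherwise $\psi=\min_\Omega m$, so an optimal distribution in (2) is supported on minimizers of $m$. At least one of them lies in the ball, which contradicts $\phi_1>\min_\Omega m$.

We need two subnetworks. The first computes a minorant of $m$ whose relaxation is controlled. Throughout, $v$ denotes a unit vector in $\mathbb R^{r-1}$.

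**Lemma B.1 (Folding).** *There is a network with an affine function $g$ of its neurons, and an affine function $G$ of a single layer, such that:*

1. *$g\le m$ on $\Omega$.*
2. *Every feasible state satisfies $\bar g\ge\psi+\mu\|\mathbf G\|^2$.*
3. *For $r\ge2$, the input assignment $\bar x=0$, $\tilde x=\rho e_1v^T$ extends to a state with $\bar g=\psi$. It also extends to a state with $\bar g=\psi+\mu\rho^2$ and $\mathbf G=(0,\rho v)$.*

*Proof.* Cover $\Omega$ by finitely many polytopes in $\Omega$ on which $m$ is affine. Let $x^j$ minimize $m+\mu\|x\|^2$ on the $j$-th polytope. By strong convexity and (3), on that polytope
$$m(x)+\mu\|x\|^2\ge\psi+\mu\rho^2+\mu\|x-x^j\|^2. \tag{12}$$
Let $\mathcal A\subset\mathbb R$ consist of $0$, $\pm\rho$ and all coordinates of all the $x^j$.

A fold $s\mapsto|s-\nu|$ at the midpoint of two numbers merges them. We can therefore choose folds $s_0=s$ and $s_{k+1}=|s_k-\nu_k|$, for $k<K$, that send all of $\mathcal A$ to a single number $\nu_K$. The function $D(s)=s_K-\nu_K$ is 1-Lipschitz and vanishes on $\mathcal A$, so $|D(s)|\le\operatorname{dist}(s,\mathcal A)$. Telescoping gives
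$$Q(s):=\sum_{k=0}^K(2\nu_ks_k-\nu_k^2)=s^2-D(s)^2.$$
Implement each fold as $a_++(-a)_+$, apply the folds to every input coordinate, and set
$$g=\psi+\mu\rho^2-\mu\sum_iQ(x[i]),\qquad G=D(x[1]).$$
Since $\sum_iD(x[i])^2\le\|x-x^j\|^2$ for every $j$, claim 1 follows from (12).

Let $h$ and $h'$ be the two neurons of a fold. Then $2(\mathbf h+\mathbf h')=(2\mathbf h-\mathbf a)+(2\mathbf h'+\mathbf a)$, so (7) gives $\|\mathbf h+\mathbf h'\|\le\|\mathbf a\|$. Thus $\|\mathbf s_{k+1}\|^2\le\|\mathbf s_k\|^2-(2\nu_k\bar s_k-\nu_k^2)$. Telescoping gives $\bar Q\le\|\mathbf s_0\|^2-\|\mathbf D\|^2$, and summing over coordinates proves claim 2.

For the first state in claim 3, apply (11) along $v$ to the inputs $\pm\rho e_1$ with equal weights. These inputs need not lie in $\Omega$, since their mean does. Both have $g=\psi$. For the second state, make the neutral choices $\tilde h=\tilde a$ and $\tilde h'=0$ in every fold. The means follow the exact trajectory of $0$, and $\tilde s_k=\tilde s_0$ for all $k$. ∎

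The second subnetwork computes zero, but its relaxation detects the rank.

**Lemma B.2 (Rank test).** *Let $G$ be an affine function of one layer of a network, and let $k\ge1$ and $\Gamma>0$. One can add neurons $Z_1,\dots,Z_J$ such that:*

1. *Every $Z_j$ vanishes on $\Omega$.*
2. *Every feasible state of rank $r\le k$ satisfies $\min_j\bar Z_j\le\mu\|\mathbf G\|^2$.*
3. *If $r>k$, every state with $\mathbf G=(0,\rho v)$ extends to one with $\min_j\bar Z_j\ge\Gamma$.*

*Proof.* Let $B_0$ bound $|G|$ on $\Omega$ and $\|\mathbf G\|$ on feasible states, and put $B=1+\sqrt kB_0$. Add $k$ separate neurons $h_i=G_+$. For each point $u_j$ of a $\delta$-net of the unit sphere in $\mathbb R^k$, add the neuron $Z_j=(\langle u_j,h\rangle-B)_+$. Its preactivation $a_j$ is at most $-1$ on $\Omega$, which proves claim 1. Likewise $\bar a_j\le-1$ in feasible states, so (8) gives $\bar Z_j\le\|\tilde a_j\|^2/4$.

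If $r\le k$, then the vectors $\tilde h_1,\dots,\tilde h_k\in\mathbb R^{r-1}$ are linearly dependent, and each has norm at most $\|\mathbf G\|$. Some $u_j$ is within $\delta$ of a unit vector of coefficients that annihilates them. For this $j$, we get $\bar Z_j\le k\delta^2\|\mathbf G\|^2/4$.

If $r>k$ and $\mathbf G=(0,\rho v)$, take $\bar h_i=0$. Choose the $\tilde h_i$ linearly independent on the sphere with diameter $[0,\rho v]$, using one fixed configuration up to isometry. This satisfies (8), and gives $\|\tilde a_j\|\ge\sigma$ for some $\sigma>0$ independent of $\delta$. Taking $\tilde Z_j=\tilde a_j/2$ in (8) yields $\bar Z_j\ge\zeta:=(\sqrt{B^2+\sigma^2}-B)/2$.

Finally, multiply the preactivations $a_j$ by $\Gamma/\zeta$, which scales the $\mathbf Z_j$ by the same factor, and choose $\delta$ so that $\Gamma k\delta^2\le4\zeta\mu$. ∎

We now assemble the network. Choose $R\ge2$ with $t_r=t_R$ for all $r\ge R$, and set $\Gamma=\max\{m(0),\psi+\mu\rho^2\}-t_R$. Run the following in parallel:

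- a representation of $m$, with output $y^0$;
- a rank test $Z^1$ with $k=1$, applied to $x[1]$;
- for $2\le k\le R$, a copy $(g^k,G^k)$ of the folding network, followed when $k<R$ by a rank test $Z^k$ with parameter $k$, applied to $G^k$.

Use Lemma A.1 to output the maximum of all the functions
$$y^0-Z^1_j,\qquad g^k-\psi+t_k-Z^k_j\quad(2\le k<R),\qquad g^R-\psi+t_R.$$
On $\Omega$, the rank tests vanish and $g^k-\psi+t_k\le m$. The output therefore equals $m$.

Fix $r\ge2$ and let $k^*=\min\{r,R\}$. By the second claims of Lemmas B.1 and B.2, in every feasible state of rank $r$, one of the functions with index $k^*$ has mean at least $t_{k^*}=t_r$. Hence $\phi_r\ge t_r$.

Conversely, take $\bar x=0$ and $\tilde x=\rho e_1v^T$, and make neutral choices in the representation of $m$, so that $\bar y^0=m(0)$. For $k\ge k^*$, use the first state of Lemma B.1(3) and neutral choices in the rank test. The corresponding means are at most $t_k\le t_r$. For $k<k^*$, use Lemma B.2(3), preceded when $k\ge2$ by the second state of Lemma B.1(3). By the choice of $\Gamma$, the corresponding means are at most $t_R\le t_r$. Lemma A.1 now gives $\phi_r\le t_r$. ∎

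## Appendix C. Proof of Theorem 4.2, parts 1 and 2

Throughout this appendix, write $\mathcal E=1+\mathsf E\|x\|^2$. Feasible states satisfy $\mathcal E\le C_\Omega(1+\rho^2)$, where $C_\Omega$ depends only on $\Omega$.

### C.1 Proof of Lemma 4.3

Let $A$ and $B$ be the matrices with columns $w_j$ and $b_j$, and collect the remaining coefficients in $\lambda,\gamma\in\mathbb R^J$. Then
$$\Delta\Big(\sum_jt_jP_j\Big)=\langle\lambda,t\rangle\langle\gamma,t\rangle-\|Bt\|^2.$$

**A convex quadratic program.** Replace each $\gamma_j$ by $\gamma_j+\epsilon/2$, which uses half of the allowed error. Replace $N$ by
$$N+\tfrac\epsilon4(\lambda\mathbf 1^T+\mathbf 1\lambda^T)-\tfrac\epsilon2(\min_j\lambda_j)I.$$
The entries of $N$ remain nonnegative, and the form $\Delta(\sum_jt_jP_j)-t^TNt$ is now positive definite on $\ker A$. Such a form becomes positive definite everywhere after adding a large multiple of $\|At\|^2$ (Finsler's lemma). So there is $\delta>0$ such that, for all large $K$ and all $h\in\mathbb R^J$,
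$$K\|Ah\|^2-h^TNh\ge2\delta\|h\|^2+\|Bh\|^2-\langle\lambda,h\rangle\langle\gamma,h\rangle. \tag{13}$$
Fix such a $K$ with $K\ge\|\gamma\|^2/(4\delta)$. Then
$$Ku^2-u\langle\gamma,h\rangle\ge-\delta\|h\|^2\qquad\text{for all }u\in\mathbb R. \tag{14}$$
Define
$$H=KA^TA+K\lambda\lambda^T-N,\qquad s(h,x)=Hh+\gamma-K\lambda-2B^Tx,\qquad\sigma(h)=K(\langle\lambda,h\rangle-1).$$
Entry by entry, this reads
$$s(h,x)[j]=\langle w_j,KAh\rangle+\lambda_j\sigma(h)-2\langle b_j,x\rangle+\gamma_j-(Nh)[j]. \tag{15}$$
Combining (13) with (14) at $u=\langle\lambda,h\rangle$ gives $H\succeq\delta I$. Combining them at $u=\langle\lambda,h\rangle-1$ gives, for all real $h$ and $x$,
$$\begin{aligned}\langle h,s(h,x)\rangle&\ge2\delta\|h\|^2+\|Bh-x\|^2-\|x\|^2+Ku^2-u\langle\gamma,h\rangle+\sigma(h)\\&\ge\sigma(h)-\|x\|^2.\end{aligned} \tag{16}$$

**The network.** Let $0<\eta\le1/\lambda_{\max}(H)$. Starting from $x^0=x$ and $h^0=0$, set
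$$s^k=s(h^k,x^k),\qquad h^{k+1}=(h^k-\eta s^k)_+,\qquad x^{k+1}=\operatorname{rel}(x^k)$$
for $0\le k<T$. The output is $y=KAo$, where $o$ is the entrywise relayed average of the $h^k$.

**The relaxation.** Consider any state. Below, $C$ denotes constants that are independent of the state and of $\eta,T,M$. By (9), we have $\|\mathbf x^k\|\le\|\mathbf x\|$ and $\|\bar x^k-\bar x\|\le\mathcal E/M$. By (7),
$$\|\mathbf h^{k+1}\|\le\|\mathbf h^k-\eta\mathbf s^k\|\le(1-\eta\delta)\|\mathbf h^k\|+C\eta\sqrt{\mathcal E}.$$
Hence $\|\mathbf h^k\|$ and $\|\mathbf s^k\|$ are at most $C\sqrt{\mathcal E}$ for all $k$.

Squaring the first inequality and telescoping gives $\operatorname{avg}\mathsf E\langle h^k,s^k\rangle\le C\eta\mathcal E$. Since (16) asserts that a quadratic is nonnegative, we may apply $\mathsf E$ to it. We obtain
$$\operatorname{avg}\sigma(\bar h^k)\le\mathsf E\|x\|^2+C\eta\mathcal E.$$
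Telescoping $\bar h^{k+1}\ge\bar h^k-\eta\bar s^k$ gives
$$\operatorname{avg}\bar s^k[j]\ge-C\mathcal E/(\eta T).$$
Now average the means in (15). We have $\lambda_j>0$, and $N\bar h^k\ge0$ because both factors are entrywise nonnegative. Using (10) for the output, we conclude that
$$\langle w_j,\bar y\rangle+\mathsf EP_j(x)\ge-C\Big(\eta+\frac1{\eta T}+\frac TM\Big)\mathcal E.$$
Choose $\eta$ small, then $T$ large, and then $M$ large. ∎

### C.2 Verifying condition (5)

Let $\kappa=1$ in part 1 and $\kappa=\sqrt2$ in part 2. Take finitely many triples $(w_j,\hat x_j,\mu_j)$, where $w_j$ has the form $e_{\hat c}-e_c$, $\hat x_j\in\Omega$ and $\mu_j>0$. Put $\theta_j=\theta_{w_j}(\hat x_j,\mu_j)$ and
$$P_j(x)=\kappa^2\mu_j\|x-\hat x_j\|^2-\theta_j,\qquad d_j(x)=\langle w_j,f(x)\rangle+\mu_j\|x-\hat x_j\|^2-\theta_j.$$
By (3), each $d_j$ is nonnegative on $\Omega$ and vanishes somewhere in $\Omega$.

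**Two classes.** Here $w_j=\varsigma_j(e_1-e_2)$ with $\varsigma_j=\pm1$. Set
$$N[i,j]=-\tfrac12\varsigma_i\varsigma_j\,\Delta(\varsigma_iP_i-\varsigma_jP_j).$$
Since $\Delta$ is a quadratic form, expanding gives (5) whenever $\sum_jt_j\varsigma_j=0$. To check the signs, use the identity
$$\Delta(P)=\lambda P(x)-\|\lambda x-b\|^2\qquad\text{for all }x. \tag{17}$$

If $\varsigma_i=\varsigma_j$, then $P_i-P_j=d_i-d_j$ on $\Omega$. This function is nonpositive at a zero of $d_i$ and nonnegative at a zero of $d_j$, so it has a zero. By (17), $\Delta(P_i-P_j)\le0$.

If $\varsigma_i\ne\varsigma_j$, then $P_i+P_j=d_i+d_j\ge0$ on $\Omega$. The global minimizer of $P_i+P_j$ lies on the segment $[\hat x_i,\hat x_j]\subset\Omega$. Evaluating (17) there gives $\Delta(P_i+P_j)\ge0$. In both cases $N[i,j]\ge0$.

**Any number of classes.** Here $\kappa^2=2$. Set
$$N[i,j]=\mu_id_j(\hat x_i)+\mu_jd_i(\hat x_j)\ge0.$$
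If $\sum_jt_jw_j=0$, then $f$ cancels from $\sum_jt_jd_j$. Writing $\tau_j=t_j\mu_j$, we obtain
$$\begin{aligned}t^TNt&=2\sum_{i,j}\tau_i\tau_j\|\hat x_i-\hat x_j\|^2-2\Big(\sum_i\tau_i\Big)\Big(\sum_jt_j\theta_j\Big)\\&=\Big(2\sum_i\tau_i\Big)\Big(2\sum_j\tau_j\|\hat x_j\|^2-\sum_jt_j\theta_j\Big)-\Big\|2\sum_j\tau_j\hat x_j\Big\|^2=\Delta\Big(\sum_jt_jP_j\Big).\end{aligned}$$

**Passing to all centers and radii.** Fix $\Lambda>0$. The coefficients of $\kappa^2\mu\|x-\hat x\|^2-\theta_w(\hat x,\mu)$ are continuous in $(\hat x,\mu)$ on the compact set $\Omega\times[0,\Lambda]$. Finitely many triples with $\mu_j>0$ therefore approximate all of them uniformly. By Lemma 4.3, for every $\epsilon'>0$ there is a network whose states satisfy
$$\langle w,\bar y\rangle+\kappa^2\mu\,\mathsf E\|x-\hat x\|^2\ge\theta_w(\hat x,\mu)-\epsilon'\mathcal E \tag{18}$$
for all class pairs, all $\hat x\in\Omega$ and all $\mu\in[0,\Lambda]$.

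Let $L$ be a Lipschitz constant for all margins on $\Omega$. For $\mu>\Lambda$,
$$\theta_w(\hat x,\mu)\le m(\hat x)\le\theta_w(\hat x,\Lambda)+L^2/(4\Lambda),$$
while the left side of (18) is nondecreasing in $\mu$. If $\Lambda\ge L^2/(4\epsilon')$, then (18) holds for all $\mu\ge0$ with $2\epsilon'$ in place of $\epsilon'$. For a feasible state, substitute $\mathsf E\|x-\hat x\|^2\le\rho^2$ and maximize over $\mu$ using (3). This proves (4) with $\epsilon=2C_\Omega\epsilon'$.

### C.3 Making the representation exact

Suppose that a network with output $y$ satisfies (4), where $\psi$ is computed from $f$. The exact trajectory of $\hat x$ is feasible for every $\rho$. Letting $\rho\to0$, and using both $w$ and $-w$, shows that
$$d_c=(f[c]-f[q])-(y[c]-y[q])$$
satisfies $|d_c|\le\epsilon$ on $\Omega$.

Run a representation of $f$ in parallel, and relay the outputs of both networks to a common layer. Feed each $d_c$ into the subnetwork of Lemma A.2, with output $o_c$, while continuing to relay $y$ and $f[q]$. Let the $c$-th logit be
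$$f[q]+y[c]-y[q]+o_c.$$
For large $M$, this equals $f[c]$ on $\Omega$. The term $f[q]-y[q]$ cancels from all margins. By (9) and Lemma A.2, in every state the mean of each margin changes by at most $2\epsilon+C(\epsilon'+1/M)\mathcal E$. Here $C$ depends on the two networks, but not on $\epsilon'$ or $M$. For small $\epsilon'$ and large $M$, the new network is a $(\kappa,4\epsilon)$-tight representation. Since $\epsilon$ was arbitrary, parts 1 and 2 follow. ∎

## Appendix D. Proof of Theorem 4.2, part 3

### D.1 Certificates

*Proof of Lemma 4.4.* Evaluate (6) at $x=x_0$ and $h_i=\beta_i/z_i$. The $i$-th summand equals $\alpha_i\beta_i/z_i$, whatever the value of $h_i^-$, and $S\ge0$. ∎

**Lemma D.1 (Existence of certificates).** *Let $F$ be an affine function of $\xi$ plus a multiple of $\|x\|^2$. If $\mathsf EF\ge0$ in every state, then $F+\epsilon(1+\|x\|^2)$ has a certificate for every $\epsilon>0$.*

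*Proof.* Let $\mathcal C$ be the convex cone generated by the nonnegative quadratics, the affine functions defining $\Omega$, the $h_i^\pm$ and the $\pm h_i^+h_i^-$. By Gram factorization, the functionals $\mathsf E$ of states are exactly the linear functionals that are nonnegative on $\mathcal C$ and have $\mathsf E1=1$. If $\mathsf E'$ is nonnegative on $\mathcal C$ and $\mathsf E'1=0$, then $\mathsf E+t\mathsf E'$ comes from a state for all $t>0$, so $\mathsf E'F\ge0$. By the bipolar theorem, $F$ lies in the closure of $\mathcal C$.

Note that $h_i^+h_i^-=(h_i-a_i/2)^2-a_i^2/4$. Choosing $z^\circ_i>0$ sufficiently small, one layer after another, makes $1+\|x\|^2+\sum_iz_i^\circ h_i^+h_i^-$ a positive definite form in $(1,\xi)$. Hence $1+\|x\|^2$ is interior to $\mathcal C$, and so is $F+\epsilon(1+\|x\|^2)$.

The latter therefore stays in $\mathcal C$ after subtracting $\epsilon'\|\xi\|^2$ for some $\epsilon'>0$. This gives an identity of the form (6) in which the coefficient of $h_i^2$ in $S$ is at least $\epsilon'$. Comparing coefficients of $h_i^2$ gives $z_i\ge\epsilon'>0$. ∎

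### D.2 The classifier

Choose $\delta\in(0,1/4)$ such that $D:=\kappa^2/(1-2\delta)^2<2$, and put $K=2/\delta^2$. Let $\Omega=[-1,2]$. Let $\pi_1$ equal $0$ for $x\le1-2\delta$, equal $1$ for $x\ge1-\delta$, and interpolate linearly in between. Define
$$\pi_0(x)=\pi_1(1-x),\qquad\pi_*=1-\pi_0-\pi_1,\qquad f=(0,\ \pi_1-1,\ -\pi_*).$$
If $q>3$, append zero logits. All three functions $\pi$ take values in $[0,1]$. Inspecting their supports gives
$$\pi_1\le\frac{x^2}{(1-2\delta)^2},\qquad\pi_0\le\frac{(x-1)^2}{(1-2\delta)^2},\qquad\pi_*\le\frac{\min\{x^2,(x-1)^2\}}{\delta^2}. \tag{19}$$

Suppose that $f$ has a $(\kappa,\epsilon)$-tight representation with $\epsilon\le1$. Define the affine functions
$$\Pi_0=y[3]-y[2],\qquad\Pi_1=y[2]-y[1]+1,\qquad\Pi_*=y[1]-y[3]$$
of its neurons. They agree with $\pi_0,\pi_1,\pi_*$ on exact trajectories from $\Omega$, and $\Pi_0+\Pi_1+\Pi_*=1$ identically in $\xi$.

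Suppose that a margin satisfies $m\ge\theta-\mu(x-\hat x)^2$ on $\Omega$, with $\hat x\in\{0,1\}$ and $\mu\ge0$. Then $\psi(\hat x,\kappa\rho)\ge\theta-\mu\kappa^2\rho^2$. Given any state, let $\rho^2$ decrease to $\mathsf E(x-\hat x)^2$ in (4). Since $1+(x-\hat x)^2\le3(1+x^2)$, we obtain
$$\mathsf E\big[\langle w,y\rangle-\theta+\mu\kappa^2(x-\hat x)^2+3\epsilon(1+x^2)\big]\ge0.$$
Put $e(x)=4\epsilon(1+x^2)$. By Lemma D.1, the nonnegativity of the functions $\pi$, and (19), each of the following seven polynomials has a certificate:
$$\begin{gathered}L_0=\Pi_0+e,\qquad L_1=\Pi_1+e,\qquad L_*=\Pi_*+e,\\U_0=Dx^2-\Pi_1+e,\qquad U_1=D(x-1)^2-\Pi_0+e,\\V_0=Kx^2-\Pi_*+e,\qquad V_1=K(x-1)^2-\Pi_*+e.\end{gathered}$$
For the first three we use the center $1$, where all logits are tied. At the center $0$ we use only $\hat c\in\{1,3\}$, and these are top-scoring classes there.

### D.3 The contradiction

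**Two sums.** The outputs cancel in
$$\Sigma_0=U_0+L_1+V_0+L_*,\qquad\Sigma_1=U_1+L_0+V_1+L_*,$$
leaving $\Sigma_j=(D+K)(x-j)^2+4e$. Add the corresponding certificates, and denote the multipliers of $\Sigma_j$ by $(\alpha^j,\beta^j,z^j)$. Lemma 4.4 at $x_0=j$ gives
$$\sum_i\alpha_i^j\beta_i^j/z_i^j\le32\epsilon\qquad(j=0,1). \tag{20}$$
Let $(S^*,\alpha^*,\beta^*,z^*)$ be the certificate of $L_*$. It occurs in both sums, so $\alpha^*\le\alpha^j$ and $\beta^*\le\beta^j$ for both values of $j$.

**A reflection.** Let $\xi^0$ be the exact trajectory of the input $0$, and let $u_i^\pm=h_i^\pm(\xi^0)$. Then $u_i^\pm\ge0$, $u_i^+u_i^-=0$ and $\Pi_*(\xi^0)=0$. Evaluating the certificate of $L_*$ at $\xi^0$ gives
$$\sum_i(\alpha_i^*u_i^++\beta_i^*u_i^-)\le4\epsilon. \tag{21}$$
Define $R(\xi)=L_*(2\xi^0-\xi)$. Since $\Pi_*$ is affine and $e$ is even, $R=-\Pi_*+e$. The reflection replaces $h_i^\pm$ by $2u_i^\pm-h_i^\pm$, so
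$$R=S'+\sum_i\big[(2z_i^*u_i^--\alpha_i^*)h_i^++(2z_i^*u_i^+-\beta_i^*)h_i^--z_i^*h_i^+h_i^-\big],$$
where $S'(\xi)=S^*(2\xi^0-\xi)+2\sum_i(\alpha_i^*u_i^++\beta_i^*u_i^-)$. We have $S'\ge0$ whenever $x=1/2$, because $-1/2\in\Omega$.

**A third sum.** Let $\tau=\sqrt\epsilon$. The outputs also cancel in
$$F=U_0+U_1+R+\tau(\Sigma_0+\Sigma_1),$$
and
$$F(1/2)=D/2-1+15\epsilon+\tau\big((D+K)/2+40\epsilon\big).$$
Adding the decompositions gives one for $F$, with $S\ge0$ whenever $x=1/2$. Its multipliers have the form $\alpha=\alpha'-\alpha^*$ and $\beta=\beta'-\beta^*$, where entrywise
$$0\le\alpha'\le2(\alpha^0+\alpha^1)+2z^*u^-,\qquad0\le\beta'\le2(\beta^0+\beta^1)+2z^*u^+,\qquad z\ge z^*+\tau(z^0+z^1).$$
Therefore
$$-\frac{\alpha_i\beta_i}{z_i}\le\frac{\alpha_i'\beta_i^*+\alpha_i^*\beta_i'}{z_i}\le\frac4\tau\Big(\frac{\alpha_i^0\beta_i^0}{z_i^0}+\frac{\alpha_i^1\beta_i^1}{z_i^1}\Big)+2(\alpha_i^*u_i^++\beta_i^*u_i^-).$$
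Sum over $i$ using (20) and (21), and apply Lemma 4.4 at $x_0=1/2$. This gives $F(1/2)\ge-256\sqrt\epsilon-8\epsilon$. Since $D<2$ and $\epsilon\le1$, it follows that
$$1-D/2\le(320+K/2)\sqrt\epsilon.$$
The left side is positive, and neither $D$ nor $K$ depends on the representation. This is a contradiction for small $\epsilon$. ∎

## Appendix E. Proof of Proposition 4.5

For a continuous piecewise linear function $g$ on $[0,1]$, let $A_jg'$ be the function obtained by averaging $g'$ over each grid interval of length $16^{-j}$. Define
$$\mathcal D(g)=\int|g'|^2,\qquad\mathcal R_j(g)=\int|g'-A_jg'|^2,\qquad\mathcal H(g)=\mathcal D(g)+\sum_{j\ge0}2^j\mathcal R_j(g).$$
The sum is finite because $\mathcal R_j(g)=O(16^{-j})$. The next lemma is an elementary version of the boundedness of $g\mapsto|g|$ on fractional Sobolev spaces (Bourdaud and Meyer, 1991).

**Lemma E.1 (One fold).** $\mathcal H(|g|)\le69\,\mathcal H(g)$.

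*Proof.* For a closed grid interval $I$, let $s_I$ be the average slope of $g$ and $R_I=\int_I|g'-s_I|^2$. Let $T_j$ be the sum of $|I|s_I^2$ over the intervals of length $16^{-j}$ that contain a zero of $g$. On the other intervals $g$ has constant sign, so $\mathcal R_j(|g|)\le\mathcal R_j(g)+T_j$.

Consider an interval $I$ counted in $T_j$, and its 16 children. If at most two children contain zeros, they contribute at most $\frac14|I|s_I^2+2R_I$ to $T_{j+1}$. Otherwise, two zeros in $I$ are at least $|I|/16$ apart. Since $g'$ has mean zero between them, $R_I\ge|I|s_I^2/16$, and the children contribute at most $\int_I|g'|^2\le17R_I$.

Thus $T_{j+1}\le\frac14T_j+17\mathcal R_j(g)$ and $T_0\le\mathcal D(g)$. Summing gives $\sum_j2^jT_j\le2\mathcal D(g)+68\sum_j2^j\mathcal R_j(g)$. Since $\mathcal D(|g|)=\mathcal D(g)$, the claim follows. ∎

Now take a $(1,\epsilon)$-tight representation. We have $m\ge-\epsilon-x^2$, so tightness at the center $0$ and Lemma D.1 give a certificate for
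$$F=y[1]-y[2]+x^2+\epsilon+2\epsilon(1+x^2).$$
Write the nonnegative quadratic in this certificate as $\|\Phi(\xi)\|^2$, with $\Phi$ affine. On exact trajectories from $[0,1]$, we have $\|\Phi\|^2\le F\le6\epsilon$.

Put $\lambda=1+2\epsilon$ and $b_i=2h_i-a_i$. Discarding the constant terms of affine functions, define the quadratic forms
$$Q_k=\lambda x^2+\sum_{i\text{ in the first }k\text{ hidden layers}}\tfrac{z_i}4(b_i^2-a_i^2).$$
By (6), the form $Q_L$ is the quadratic part of $\|\Phi\|^2$, so $Q_L\succeq0$. If $Q_{k+1}\succeq0$, then choosing the neurons of hidden layer $k+1$ so that $b_i=0$ shows that
$$Q_k\succeq\sum_{i\text{ in hidden layer }k+1}\tfrac{z_i}4a_i^2\succeq0. \tag{22}$$
By downward induction, (22) holds for all $k<L$.

Along exact trajectories, each linear form in $\xi$ is a function of $x\in[0,1]$. We extend $\mathcal D$ and $\mathcal H$ to quadratic forms by $\mathcal H(\sum_ic_ig_i^2)=\sum_ic_i\mathcal H(g_i)$, and likewise for $\mathcal D$. Each extension is the pairing with a positive semidefinite Gram matrix, so it is well defined and monotone. Both ignore additive constants, and with constants restored we have $b_i=|a_i|$ on exact trajectories.

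It follows that $\mathcal D(Q_L)=\mathcal D(Q_0)=\lambda$. By Lemma E.1 and (22), $\mathcal H(Q_{k+1})\le69\,\mathcal H(Q_k)$, so $\mathcal H(Q_L)\le69^L\lambda$. Viewing $\Phi$ as a vector-valued function of $x$, these statements read $\mathcal D(\Phi)=\lambda$ and $\mathcal H(\Phi)\le69^L\lambda$.

Choose $j$ with $2\cdot69^L\le2^j\le4\cdot69^L$. Then $\mathcal R_j(\Phi)\le\lambda/2$. Every increment of $\Phi$ has squared norm at most $24\epsilon$, so
$$\tfrac12\le\mathcal D(\Phi)-\mathcal R_j(\Phi)=\int\|A_j\Phi'\|^2\le24\epsilon\cdot16^{2j}\le24\epsilon\,(4\cdot69^L)^8.$$
This is the claimed bound. ∎
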